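# A Short Regret Analysis of Linear Quadratic Gaussian Control with Additive Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Athrey, Mazhar, Guo, De Schutter, and Shi that the algorithm LQG-NAIVE controls an unknown partially observable linear system with $\tilde{\mathcal O}(\sqrt T)$ regret. The proof rests on one observation. Given the past, the inputs and outputs of an episode form a single Gaussian vector, whose covariance is bounded below by the exploration variance and above by one, up to constant factors. The lower bound gives persistence of excitation, and the upper bound controls the cost. The algorithm and the assumptions on the system are unchanged, and a warm-up of polylogarithmic length suffices. Apart from textbook linear algebra and LQG theory, we quote only two general concentration inequalities.

## I. Introduction

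Linear Quadratic Gaussian (LQG) control is the basic model of optimal control from noisy measurements. For a known system it is solved by a Kalman filter and a linear feedback gain [2]. For an unknown system, both must be learned from data that the controller itself generates. The price of learning is measured by the regret, which is the cost accumulated over $T$ steps in excess of the optimal average cost [3].

When the state is measured, a Certainty Equivalence Controller (CEC) with a decaying random perturbation of the input has $\tilde{\mathcal O}(\sqrt T)$ regret [4]–[6]. For partially observable systems, a closed-loop identification method was developed in [7] and combined with optimistic model selection in [8]. Lower bounds of order $\sqrt T$ are given in [9]. The recent work [10] classifies minimax expected regret over known compact families of systems and obtains at most $\mathcal O(\sqrt T)$ for positive-definite output costs. Its policy is a different one, based on moment fitting over the family and a stabilizing supervisor.

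Athrey et al. [1] combined the identification method of [7] with additive Gaussian exploration. Their main theorem is a high-probability $\tilde{\mathcal O}(\sqrt T)$ regret bound for the resulting algorithm, LQG-NAIVE. We know of no other proof for this algorithm. The proof in [1] expands the mismatch between two Kalman filters, treats excitation through a noise-evolution matrix and the matrix Azuma inequality, and bounds ten cost terms separately. It also imports results on the warm-up, on realization, and on the suboptimality of the CEC.

Here we treat each episode as one Gaussian vector. The map from noise to data is stable because the closed loop is stable. Its inverse is stable because it consists of the true and the estimated filter. The covariance of the data is therefore bounded on both sides, and each side has a short consequence.

Several ingredients come from earlier work. The induction over episodes follows [1], the stacking of an episode follows [1], [6], and the decomposition of the least-squares error follows [7]. The link between informative closed-loop data and a nonsingular joint input-output spectrum is classical [11], and covariance bounds for a fixed stationary loop appear in [12]. An elementary excitation bound for Gaussian processes, which uses a covering argument, is given in [13]. We use instead the distance from a column to the span of the others, as in smoothed analysis [14] and stochastic regression [15], [16]. Robustness of the Ho–Kalman algorithm [17], smoothness of the Riccati solution [18] and of the LQG cost [19], and the quadratic suboptimality of the CEC [5] are known. We prove the versions that we need.

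This paper contributes the following:

- A self-contained proof of the regret guarantee of [1], including its episode-wise form, in which one covariance estimate gives both excitation and cost in both phases of the algorithm.
- A polylogarithmic condition on the warm-up length, in place of a condition that grows at least linearly in $T$ for fixed tuning parameters.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The norm of a tuple of matrices is the largest norm of its members. The Moore–Penrose inverse of $X$ is $X^\dagger$, and $(x,y)$ stacks the vectors $x$ and $y$. A matrix is *stable* if its spectral radius is less than one.

A *constant* is a positive number that depends only on the true system, the cost matrices, the noise variances, and the parameters $\sigma_u$ and $\lambda$ below. In particular, it does not depend on $T,\delta,H,T_{\mathrm w},\gamma$, or the episode. The letter $\kappa$ denotes a constant that may change between formulas. We write $f\lesssim g$ for $f\le\kappa g$, and $\mathcal O(g)$ for a term of norm at most $\kappa g$. The notation $\tilde{\mathcal O}$ also hides powers of $\log(T/\delta)$.

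### B. Problem setting

Consider the system

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t, \tag{1}
$$

with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, $y_t\in\mathbb R^{n_y}$, and unknown $\Theta=(A,B,C)$. The initial state and the noises $w_t\sim\mathcal N(0,\sigma_w^2I)$, $z_t\sim\mathcal N(0,\sigma_z^2I)$ are independent, and $\sigma_w,\sigma_z>0$. With $v_t=(y_t,u_t)$ and $W=\operatorname{diag}(Q,R)$, the stage cost is $c_t=v_t^\top Wv_t$.

Let $P$ and $\Sigma$ be the stabilizing solutions of the Riccati equations

$$
\begin{aligned}
P&=C^\top QC+A^\top PA-A^\top PB(B^\top PB+R)^{-1}B^\top PA,\\
\Sigma&=\sigma_w^2I+A\Sigma A^\top-A\Sigma C^\top(C\Sigma C^\top+\sigma_z^2I)^{-1}C\Sigma A^\top .
\end{aligned}
$$

Set $K=K(\Theta)=(B^\top PB+R)^{-1}B^\top PA$ and

$$
\Sigma_e=C\Sigma C^\top+\sigma_z^2I,\qquad L=\Sigma C^\top\Sigma_e^{-1},\qquad F=AL,\qquad \bar A=A-FC .
$$

We make the assumptions of [1].

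**Assumption 2.1.** The matrices $Q$ and $R$ are positive-definite, $n_x$ is known, and $x_0\sim\mathcal N(0,\Sigma)$.

**Assumption 2.2.** The matrix $A$ is stable, $(A,C)$ is observable, and both $(A,B)$ and $(A,F)$ are controllable.

Since $F=AL$, controllability of $(A,F)$ forces $A$ to be invertible.

The Kalman prediction $p_t$ of $x_t$ starts at $p_0=0$ and satisfies

$$
y_t=Cp_t+e_t,\qquad p_{t+1}=Ap_t+Bu_t+Fe_t=\bar Ap_t+Fy_t+Bu_t . \tag{2}
$$

We use three textbook facts [2], [20].

1. The matrices $A-BK$ and $\bar A$ are stable.
2. The innovations $e_t$ are i.i.d. $\mathcal N(0,\Sigma_e)$. They are functions of $x_0$ and the noises alone, since the input cancels from the recursion for $x_t-p_t$.
3. The law $u_t=-K(p_t+Le_t)$ minimizes the long-term average expected cost among causal output-feedback laws.

Denoting this minimum by $J_*$, we define

$$
\mathrm{Regret}(T)=\sum_{t=0}^{T-1}(c_t-J_*).
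$$

### C. Closed-loop system identification

Fix a window length $H\ge2n_x+1$. Let $\phi_t=(v_{t-1},\dots,v_{t-H})$, which has dimension $d=(n_y+n_u)H$. Let $\mathbf M=[M^{(0)}\ \cdots\ M^{(H-1)}]$ with $M^{(i)}=C\bar A^i[F\ \ B]$. Iterating (2) gives

$$
y_t=\mathbf M\phi_t+e_t+C\bar A^Hp_{t-H},\qquad t\ge H .
$$

Stacking the transposes of these equations for the times $H,\dots,t$ yields

$$
Y_t=\Phi_t\mathbf M^\top+E_t+N_t . \tag{3}
$$

For $\lambda>0$, the regularized least-squares estimate is

$$
\hat{\mathbf M}_t^\top=V_t^{-1}\Phi_t^\top Y_t,\qquad V_t=\lambda I+\Phi_t^\top\Phi_t . \tag{4}
$$

The Ho–Kalman-type routine SYSID of [1], [7] turns $\hat{\mathbf M}_t$ into matrices $\hat A,\hat B,\hat C,\hat L$. It is recalled in the Appendix.

## III. Adaptive control with additive exploration

LQG-NAIVE [1] has two phases. Its exploration signals $\eta_t$ are independent of each other, of $x_0$, and of the noises.

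**Warm-up phase.** For $0\le t<T_{\mathrm w}$, apply $u_t=\eta_t\sim\mathcal N(0,\sigma_u^2I)$, where $\sigma_u>0$.

**Adaptive-control phase.** Episode $k\ge0$ consists of the times $l_k\le t<l_{k+1}$, where $l_k=2^kT_{\mathrm w}$. After observing $y_{l_k}$, apply SYSID to $\hat{\mathbf M}_{l_k}$ and compute $\hat K=K(\hat A,\hat B,\hat C)$. Throughout the episode, use the controller $\theta_k=(\hat A,\hat B,\hat C,\hat L,\hat K)$:

$$
\begin{aligned}
\hat x_t&=(I-\hat L\hat C)\hat p_t+\hat Ly_t,\\
u_t&=-\hat K\hat x_t+\eta_t,\qquad \eta_t\sim\mathcal N(0,\sigma_k^2I),\quad \sigma_k^2=\gamma/\sqrt{l_k},\\
\hat p_{t+1}&=\hat A\hat x_t+\hat Bu_t .
\end{aligned}\tag{5}
$$

Here $\gamma>0$ is a tuning parameter. The filter starts from $\hat p_{T_{\mathrm w}}=0$, and its state is carried over unchanged when the model is updated. If the estimated Riccati equation has no stabilizing solution, we set $\hat K=0$. This does not occur on the event of Theorem 4.1.

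## IV. Regret guarantee

Fix a horizon $T$ and $\delta\in(0,1)$, and put $\Lambda=\log(4T/\delta)$. We assume throughout that

$$
\|\bar A^H\|\le T^{-1/2},\qquad \max\{\kappa_0H^4\Lambda,\ \gamma^2\}\le T_{\mathrm w}\le T, \tag{6}
$$

where $\kappa_0\ge1$ is a sufficiently large constant. The first condition holds for a suitable $H$ of order $\log T$. The second gives $\sigma_k\le1$ for $k\ge0$.

The guarantee follows from four auxiliary results:

1. An accurate estimate gives a stable and nearly optimal controller (Lemma 4.1).
2. The data of an episode have a covariance bounded on both sides (Lemma 4.2).
3. The lower bound implies persistence of excitation (Lemma 4.3).
4. The upper bound controls the cost of the episode (Lemma 4.4).

### A. Warm-up phase

The warm-up needs no separate analysis, because it is the law (5) with all five matrices equal to zero. We call it episode $-1$ and set $l_{-1}=0$, $\theta_{-1}=0$, $\sigma_{-1}=\sigma_u$, and $\hat p_0=0$. Every episode then has length at least $T_{\mathrm w}$.

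### B. Adaptive control period

Let $s_t=(p_t,\hat p_t)$ and $\xi_t=(e_t,\eta_t)$. The $\xi_t$ are independent centered Gaussian vectors. Under a fixed controller $\theta$, equations (2) and (5) take the form

$$
s_{t+1}=Gs_t+G_1\xi_t,\qquad v_t=G_2s_t+G_3\xi_t, \tag{7}
$$

where $G=G(\theta)$ and $G_1,G_2,G_3$ are polynomial in the entries of $\theta$. The impulse response of (7) is $g_0=G_3$ and $g_j=G_2G^{j-1}G_1$ for $j\ge1$. If $G$ is stable, the long-term average expected cost of $\theta$ without exploration is

$$
J(\theta)=\sum_{j\ge0}\operatorname{Tr}\big(Wg_j\operatorname{diag}(\Sigma_e,0)\,g_j^\top\big)\ \ge\ J_* . \tag{8}
$$

Equality holds at $\theta_*=(A,B,C,L,K)$. We measure the estimation error of episode $k\ge0$ by

$$
\epsilon_k=\sqrt H\,\|\hat{\mathbf M}_{l_k}-\mathbf M\|_{\mathrm F}.
$$

**Lemma 4.1.** There are constants $\bar\epsilon$ and $\nu<1$ with the following property. Call episode $k$ *regular* if $k=-1$ or $\epsilon_k\le\bar\epsilon$. In every regular episode,

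$$
\|\theta_k\|\lesssim1,\qquad \|G(\theta_k)^j\|+\|(\hat A-\hat A\hat L\hat C)^j\|\lesssim\nu^j\quad(j\ge0). \tag{9}
$$

If also $k\ge0$, then $J(\theta_k)-J_*\lesssim\epsilon_k^2$.

Let $\mathcal F_t$ be the $\sigma$-field generated by $\xi_0,\dots,\xi_t$. The controller $\theta_k$, the state $s_{l_k}$, and the event that episode $k$ is regular are $\mathcal F_{l_k}$-measurable. **The next three lemmas hold conditionally on $\mathcal F_{l_k}$, on the event that episode $k\ge-1$ is regular.** We abbreviate $a=l_k$ and $b=l_{k+1}$.

**Lemma 4.2.** The vector $\mathbf v=(v_{a+1},\dots,v_{b-1})$ is Gaussian, and its covariance $\Gamma$ satisfies

$$
\sigma_k^2\lesssim\lambda_{\min}(\Gamma)\le\lambda_{\max}(\Gamma)\lesssim1 .
$$

**Lemma 4.3.** With probability at least $1-e^{-\Lambda}$,

$$
\lambda_{\min}(V_b)\gtrsim\sigma_k^2(b-a)/H^2 . \tag{10}
$$

**Lemma 4.4.** For each $n$ with $a<n\le b$, with probability at least $1-e^{-\Lambda}$,

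$$
\Big(\sum_{t=a}^{n-1}c_t\Big)^{1/2}\le\sqrt{(n-a)\big(J(\theta_k)+\kappa\sigma_k^2\big)}+\kappa\big(\sqrt\Lambda+\|s_a\|+\|\xi_a\|\big). \tag{11}
$$

The lemmas are proved in Appendix A. An induction over the episodes, given in Appendix B, combines them into the main result.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, there are constants $\kappa_0,\kappa_1,\kappa_2$ such that, if (6) holds, LQG-NAIVE satisfies the following with probability at least $1-\delta$. We have $\mathrm{Regret}(T_{\mathrm w})\le\kappa_1T_{\mathrm w}$ and, simultaneously for all $n$ with $T_{\mathrm w}\le n\le T$,

$$
\begin{aligned}
\mathrm{Regret}(n)-\mathrm{Regret}(T_{\mathrm w})
&\le\sum_{k\ge0:\ l_k<n}\Big[l_k\big(J(\theta_k)-J_*\big)+\kappa_1l_k\sigma_k^2+\kappa_1\sqrt{l_k\Lambda}\Big]\\
&\le\kappa_2\Big(\gamma+\frac{H^4\Lambda}{\gamma}\Big)\sqrt n .
\end{aligned}\tag{12}
$$

In particular, $\mathrm{Regret}(T)=\tilde{\mathcal O}(\sqrt T)$ for every fixed $\gamma>0$ when $H=\mathcal O(\log T)$ and $T_{\mathrm w}=\tilde{\mathcal O}(\sqrt T)$.

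**Remark 4.1 (Comparison with [1, Th. 4.1]).**

*The bound.* The first line of (12) is the episode-wise bound of [1], with its unspecified polynomial factors replaced by $\kappa_1$ and $\kappa_1\sqrt\Lambda$, and with an unfinished last episode included. In [1] the suboptimality gap is written through $J_s=J-\sigma_z^2\operatorname{Tr}Q$ and a separate measurement-noise term. The sum there covers only the adaptive phase. A term linear in $T_{\mathrm w}$ is unavoidable in the total regret, since the average cost of the warm-up law is at least $J_*+\sigma_u^2\operatorname{Tr}R$.

*The hypotheses.* For fixed $\gamma$ and large $T$, condition (6) is weaker than those of [1]. The window length there is chosen so that $\|\bar A^H\|\lesssim T^{-2}$. The warm-up there must exceed a time $T_{\mathrm{ac}}$ that is inversely proportional to the square of the last exploration variance, and hence of order at least $TH^2/\gamma^2$. Taken literally, that requirement eventually exceeds the horizon.

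*The estimation rate.* For fixed $\gamma$ we obtain $\epsilon_k=\tilde{\mathcal O}(l_k^{-1/4})$. This is also the rate implied by the excitation bound of [1] once the decaying variance is inserted. We neither claim nor need the rate $\tilde{\mathcal O}(l_k^{-1/2})$ stated in [1, Lemma 4.3].

## V. Conclusions

The regret guarantee of LQG-NAIVE follows from the stability of the map from noise to data and of its inverse. This gives a single analysis of both phases and permits a polylogarithmic warm-up. We have not tracked the dependence of the constants on the system or optimized the power of $H$. The argument uses the fact that the exploration variance is fixed within an episode. It therefore does not cover the Fisher-information-based algorithm of [1], whose regret was left open there.

## Appendix

We first recall SYSID. Appendix A proves the four lemmas, Appendix B proves the theorem, and Appendix C states the two quoted inequalities.

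### System identification algorithm SYSID

Fix $d_1,d_2\ge n_x$ with $d_1+d_2+1=H$, and let $\hat M^{(i)}$ be the blocks of the estimate (4).

1. Form the Hankel matrices $\hat{\mathcal H}^-=[\hat M^{(i+j)}]$ and $\hat{\mathcal H}^+=[\hat M^{(i+j+1)}]$, where $0\le i<d_1$ and $0\le j<d_2$.
2. Let $U_1DU_2^\top$ be the singular value decomposition of $\hat{\mathcal H}^-$, truncated to the $n_x$ largest singular values. Put $\hat{\mathbf O}=U_1D^{1/2}$ and $\hat{\mathbf C}=D^{1/2}U_2^\top$.
3. Read $\hat C$ from the first block row of $\hat{\mathbf O}$, and $[\hat F\ \ \hat B]$ from the first block column of $\hat{\mathbf C}$.
4. Set $\hat A=\hat{\mathbf O}^\dagger\hat{\mathcal H}^+\hat{\mathbf C}^\dagger+\hat F\hat C$ and $\hat L=\hat A^\dagger\hat F$.

This is [1, Algorithm 2] up to the ordering of columns. There $\hat L$ is the first block of $\hat A^\dagger\hat{\mathbf O}^\dagger\hat{\mathcal H}^-$, which is the same matrix because $\hat{\mathbf O}^\dagger\hat{\mathcal H}^-=\hat{\mathbf C}$.

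### A. Proofs of Lemmas 4.1–4.4

**Proof of Lemma 4.1.** For $k=-1$ we have $G(0)=\operatorname{diag}(A,0)$, so (9) holds for any $\nu$ above the spectral radius of $A$. Let $k\ge0$ and $\epsilon=\epsilon_k\le\bar\epsilon$, where $\bar\epsilon$ is a sufficiently small constant.

*Step 1: The realization.* Let $\mathbf O$ be the column of blocks $C\bar A^i$, $0\le i<d_1$, and let $\mathbf C$ be the row of blocks $\bar A^j[F\ \ B]$, $0\le j<d_2$. Stability of $\bar A$ gives $\|\mathbf O\|,\|\mathbf C\|\lesssim1$. Since $\bar A=A-FC$, the pair $(\bar A,C)$ is observable and $(\bar A,[F\ \ B])$ is controllable. The first $n_x$ blocks of $\mathbf O$ and of $\mathbf C$ therefore already have rank $n_x$, so $\|\mathbf O^\dagger\|,\|\mathbf C^\dagger\|\lesssim1$.

Each $\hat M^{(i)}$ occurs at most $H$ times in a Hankel matrix. Hence

$$
\hat{\mathcal H}^-=\mathbf O\mathbf C+\mathcal O(\epsilon),\qquad
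\hat{\mathcal H}^+=\mathbf O\bar A\mathbf C+\mathcal O(\epsilon).
$$

Since $\hat{\mathbf O}\hat{\mathbf C}$ is a best approximation of $\hat{\mathcal H}^-$ of rank at most $n_x$, it follows that

$$
\hat{\mathbf O}\hat{\mathbf C}=\mathbf O\mathbf C+\mathcal O(\epsilon). \tag{13}
$$

By Weyl's inequality, the diagonal entries of $D$ lie between two constants. Thus $\hat{\mathbf O}$ and $\hat{\mathbf C}$ have rank $n_x$, and they and their pseudoinverses are $\mathcal O(1)$.

Put $S=\mathbf O^\dagger\hat{\mathbf O}=\mathcal O(1)$. Multiplying (13) on the left by $\mathbf O^\dagger$ gives $S\hat{\mathbf C}=\mathbf C+\mathcal O(\epsilon)$. Hence $S\hat{\mathbf C}\mathbf C^\dagger=I+\mathcal O(\epsilon)$, so $S$ is invertible and $S^{-1}=\hat{\mathbf C}\mathbf C^\dagger+\mathcal O(\epsilon)=\mathcal O(1)$. Multiplying (13) on the right by $\mathbf C^\dagger$ now gives $\hat{\mathbf O}S^{-1}=\mathbf O+\mathcal O(\epsilon)$. Consequently $\hat{\mathcal H}^+=\hat{\mathbf O}S^{-1}\bar AS\hat{\mathbf C}+\mathcal O(\epsilon)$, and so

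$$
\hat{\mathbf O}^\dagger\hat{\mathcal H}^+\hat{\mathbf C}^\dagger=S^{-1}\bar AS+\mathcal O(\epsilon).
$$

Reading off the first blocks, we obtain

$$
(S\hat AS^{-1},\ S\hat B,\ \hat CS^{-1},\ S\hat F)=(A,B,C,F)+\mathcal O(\epsilon).
$$

*Step 2: The gains.* As $A$ is invertible, so is $\hat A$, and $S\hat L=(S\hat AS^{-1})^{-1}S\hat F=L+\mathcal O(\epsilon)$.

At the true solution, the derivative of the control Riccati equation with respect to $P$ is $X\mapsto X-(A-BK)^\top X(A-BK)$. This map is invertible because $A-BK$ is stable. The implicit function theorem gives a solution that is smooth in the model near $\Theta$. By continuity it is stabilizing, so it is the unique stabilizing solution. Thus $K(\cdot)$ is smooth near $\Theta$, and

$$
\hat KS^{-1}=K(S\hat AS^{-1},S\hat B,\hat CS^{-1})=K+\mathcal O(\epsilon).
$$

The change of coordinates $\hat p\mapsto S\hat p$ leaves $J$ unchanged and alters the norms in (9) by at most constant factors. We may therefore assume that $\theta_k=\theta_*+\mathcal O(\epsilon)$.

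*Step 3: Stability and cost.* In the coordinates $(p,\hat p-p)$, the matrix $G(\theta_*)$ is block triangular with diagonal blocks $A-BK$ and $\bar A$, so it is stable. The matrix $A-ALC=\bar A$ is stable as well. A stable matrix is a strict contraction in some norm, and all nearby matrices contract in that norm at a common rate. This proves (9).

Summing the series in (8) expresses $J$ as a polynomial in the entries of $\theta$ and $(I-G\otimes G)^{-1}$. Hence $J$ is smooth near $\theta_*$. It has a minimum at $\theta_*$, so its gradient vanishes there, and Taylor's theorem gives $J(\theta_k)-J_*\lesssim\epsilon^2$. ∎

**Proof of Lemma 4.2.** For $a\le t<b$, solving (7) gives $v_t=\bar v_t+\tilde v_t$, where

$$
\bar v_t=G_2G^{t-a}s_a+g_{t-a}\xi_a,\qquad \tilde v_t=\sum_{i=a+1}^{t}g_{t-i}\xi_i . \tag{14}
$$

The conditioning fixes $\theta_k$ and $\bar v_t$. Thus $\mathbf v$ is a fixed vector plus $\mathcal T\boldsymbol\xi$, where $\boldsymbol\xi=(\xi_{a+1},\dots,\xi_{b-1})$ is independent of $\mathcal F_a$, and $\mathcal T$ is the square, lower triangular block Toeplitz matrix with blocks $g_j$. By (9), $\|\mathcal T\|\le\sum_j\|g_j\|\lesssim1$.

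The same equations (2) and (5) recover the noise from the data:

$$
\begin{aligned}
p_{t+1}&=\bar Ap_t+Fy_t+Bu_t, & e_t&=y_t-Cp_t,\\
\hat p_{t+1}&=(\hat A-\hat A\hat L\hat C)\hat p_t+\hat A\hat Ly_t+\hat Bu_t,\qquad & \eta_t&=u_t+\hat K\big((I-\hat L\hat C)\hat p_t+\hat Ly_t\big).
\end{aligned}
$$

So $\mathcal T$ is invertible, and $\mathcal T^{-1}$ is the block Toeplitz matrix of the impulse response of this system. That response decays geometrically, by (9) and the stability of $\bar A$. Hence $\|\mathcal T^{-1}\|\lesssim1$.

Finally, $\Gamma=\mathcal T\operatorname{Cov}(\boldsymbol\xi)\mathcal T^\top$, where $\operatorname{Cov}(\boldsymbol\xi)$ is block diagonal with blocks $\Sigma_e\succeq\sigma_z^2I$ and $\sigma_k^2I$. Since $\sigma_k\lesssim1$, both bounds follow. ∎

**Proof of Lemma 4.3.** Let $r=\lfloor(b-a-1)/H\rfloor$ and $m=r-d$. For $\kappa_0$ large enough, (6) gives

$$
m\ge\frac{b-a}{2H}\ge11(\Lambda+\log d).
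$$

Let $X$ be the $r\times d$ matrix with rows $\phi_{a+1+jH}^\top$, $j=1,\dots,r$. Then $V_b\succeq X^\top X$. These windows do not overlap, so the entries of $X$ are distinct coordinates of $\mathbf v$.

Let $\Delta_i$ be the distance from the $i$th column of $X$ to the span of the other columns. A unit vector $q\in\mathbb R^d$ has a coordinate with $q_i^2\ge1/d$, and $\|Xq\|\ge|q_i|\Delta_i$. Therefore

$$
\lambda_{\min}(V_b)\ge\min_i\Delta_i^2/d . \tag{15}
$$

Fix $i$, put $\alpha=\lambda_{\min}(\Gamma)$, and condition also on all coordinates of $\mathbf v$ outside the $i$th column. That column is then Gaussian, and its inverse covariance is a principal submatrix of $\Gamma^{-1}\preceq\alpha^{-1}I$. Choose $m$ orthonormal vectors orthogonal to the other columns, and let $Z\in\mathbb R^m$ list the components of the $i$th column along them. Then $\Delta_i\ge\|Z\|$, and $Z$ is Gaussian with covariance at least $\alpha I$.

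Whatever its mean, $Z$ has density at most $(2\pi\alpha)^{-m/2}$. Hence

$$
\mathbb E\,e^{-\|Z\|^2/\alpha}\le(2\pi\alpha)^{-m/2}(\pi\alpha)^{m/2}=2^{-m/2},
$$

and Markov's inequality gives

$$
\mathbb P\{\Delta_i^2\le\alpha m/4\}\le e^{m/4}2^{-m/2}\le e^{-m/11}\le e^{-\Lambda}/d .
$$

By a union bound over $i$ and (15), we have $\lambda_{\min}(V_b)\ge\alpha m/(4d)$ with probability at least $1-e^{-\Lambda}$. Lemma 4.2 gives $\alpha\gtrsim\sigma_k^2$, and (10) follows. ∎

**Proof of Lemma 4.4.** The left side of (11) is the norm of the vector $(W^{1/2}v_t)_{a\le t<n}$. Split this vector according to (14). By (9), the part coming from $\bar v_t$ has norm at most $\kappa(\|s_a\|+\|\xi_a\|)$.

The part coming from $\tilde v_t$ is a centered Gaussian vector. Since $\tilde v_a=0$, Lemma 4.2 shows that its covariance has norm $\mathcal O(1)$. By (8) and (9), the trace of this covariance is at most

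$$
(n-a)\sum_{j\ge0}\operatorname{Tr}\big(Wg_j\operatorname{diag}(\Sigma_e,\sigma_k^2I)\,g_j^\top\big)\le(n-a)\big(J(\theta_k)+\kappa\sigma_k^2\big).
$$

Lemma C.1 and the triangle inequality give (11). ∎

### B. Proof of Theorem 4.1

*Step 1: The event.* Recall that $e^{-\Lambda}=\delta/(4T)$. Each of the following statements fails with probability at most $\delta/4$.

- **(a)** $\|\xi_t\|\lesssim\sqrt\Lambda$ for all $t<T$.
- **(b)** $\|V_t^{-1/2}\Phi_t^\top E_t\|_{\mathrm F}^2\lesssim\log\det(V_t/\lambda)+\Lambda$ for all $t\ge H$.
- **(c)** Every regular episode with $l_k<T$ satisfies (10).
- **(d)** Every regular episode satisfies (11) for all $n$ with $l_k<n\le\min\{l_{k+1},T\}$.

For (a), use Lemma C.1 and a union bound. For (b), apply Lemma C.2 to each coordinate of $e_t$ with failure probability $\delta/(4n_y)$, noting that $\phi_t$ is $\mathcal F_{t-1}$-measurable. Each of (c) and (d) excludes at most $T$ events of the form "the episode is regular and the inequality fails". By Lemmas 4.3 and 4.4, each such event has probability at most $e^{-\Lambda}$.

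Assume (a)–(d) from now on. The rest of the proof is deterministic.

*Step 2: All episodes with $l_k<T$ are regular.* Episode $-1$ is regular. Let $k\ge0$ with $l_k<T$, and suppose that all earlier episodes are regular. For $-1\le i<k$, equations (7), (9), and (a) give

$$
\|s_t\|\le\kappa\nu^{t-l_i}\|s_{l_i}\|+\kappa\sqrt\Lambda,\qquad l_i\le t\le l_{i+1}.
$$

If $\kappa_0$ is large enough, then $\kappa\nu^{T_{\mathrm w}}\le1/2$, and so $\|s_{l_{i+1}}\|\le\frac12\|s_{l_i}\|+\kappa\sqrt\Lambda$. Since $s_0=0$, we conclude that

$$
\|s_t\|\lesssim\sqrt\Lambda\quad(t\le l_k),\qquad \|v_t\|\lesssim\sqrt\Lambda\quad(t<l_k), \tag{16}
$$

with constants independent of $k$.

Now take $t=l_k$ in (3) and (4), and omit the subscript:

$$
V^{1/2}(\hat{\mathbf M}-\mathbf M)^\top=V^{-1/2}\Phi^\top E+V^{-1/2}\Phi^\top N-\lambda V^{-1/2}\mathbf M^\top .
$$

We bound the squared Frobenius norms of the three terms.

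- By (16), $\|V\|\lesssim TH\Lambda$. As $H\le T$, this gives $\log\det(V/\lambda)\lesssim H\Lambda$. By (b), the first term contributes $\mathcal O(H\Lambda)$.
- Since $\|V^{-1/2}\Phi^\top\|\le1$, the second contributes at most $\|N\|_{\mathrm F}^2\lesssim T\|\bar A^H\|^2\Lambda\le\Lambda$, by (16) and (6).
- The third contributes at most $\lambda\|\mathbf M\|_{\mathrm F}^2\lesssim1$.

Thus $\epsilon_k^2\lesssim H^2\Lambda/\lambda_{\min}(V_{l_k})$.

Since $V_{l_k}\succeq V_{l_0}$, statement (c) for the warm-up gives $\lambda_{\min}(V_{l_k})\gtrsim T_{\mathrm w}/H^2$. We also have $\lambda_{\min}(V_{l_k})\gtrsim\gamma\sqrt{l_k}/H^2$. For $k\ge1$ this is (c) for episode $k-1$, and for $k=0$ it follows from $\gamma\sqrt{l_0}\le T_{\mathrm w}$. Therefore

$$
\epsilon_k^2\le\frac{\kappa H^4\Lambda}{\max\{T_{\mathrm w},\ \gamma\sqrt{l_k}\}}\le\frac{\kappa}{\kappa_0}. \tag{17}
$$

The constant $\kappa$ depends neither on $k$ nor on $\kappa_0$. Choosing $\kappa_0\ge\kappa/\bar\epsilon^2$ makes episode $k$ regular and completes the induction.

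*Step 3: Summing the costs.* Let $l_k<n\le\min\{l_{k+1},T\}$. By (a) and (16), the last term of (11) is $\mathcal O(\sqrt\Lambda)$. Moreover, $J(\theta_k)+\sigma_k^2\lesssim1$ and $\Lambda\le l_{k+1}-l_k$. Squaring (11) therefore gives

$$
\sum_{t=l_k}^{n-1}(c_t-J_*)\le(n-l_k)\big(J(\theta_k)-J_*+\kappa\sigma_k^2\big)+\kappa\sqrt{(l_{k+1}-l_k)\Lambda}.
$$

For $k=-1$, this yields $\mathrm{Regret}(T_{\mathrm w})\lesssim T_{\mathrm w}$. For $k\ge0$, we have $n-l_k\le l_{k+1}-l_k=l_k$ and $J(\theta_k)\ge J_*$. Summing over the episodes gives the first inequality of (12).

By Lemma 4.1 and (17), the $k$th summand in (12) is at most

$$
\kappa\Big(\frac{H^4\Lambda}{\gamma}+\gamma+\sqrt\Lambda\Big)\sqrt{l_k}.
$$

Since $\sqrt\Lambda\le\gamma+\Lambda/\gamma$ and $\sum_{k\ge0:\,l_k<n}\sqrt{l_k}\le4\sqrt n$, the second inequality follows. ∎

### C. Technical tools

**Lemma C.1 (Gaussian concentration).** If $Z\sim\mathcal N(0,\Gamma)$ and $x>0$, then with probability at least $1-e^{-x}$,

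$$
\|Z\|\le\sqrt{\operatorname{Tr}\Gamma}+\sqrt{2x\|\Gamma\|}.
$$

This is [21, Th. 5.6] for the $\|\Gamma\|^{1/2}$-Lipschitz function $z\mapsto\|\Gamma^{1/2}z\|$, combined with $\mathbb E\|Z\|\le\sqrt{\operatorname{Tr}\Gamma}$.

**Lemma C.2 (Self-normalized bound [22, Th. 1]).** Let $(\mathcal F_t)$ be a filtration and let $\lambda,\sigma>0$. For $t\ge H$, let $\phi_t\in\mathbb R^d$ be $\mathcal F_{t-1}$-measurable. Let $f_t\in\mathbb R$ be $\mathcal F_t$-measurable, with $\mathbb E[e^{\mu f_t}\mid\mathcal F_{t-1}]\le e^{\mu^2\sigma^2/2}$ for all real $\mu$. Put $V_t=\lambda I+\sum_{i=H}^t\phi_i\phi_i^\top$. For any $\delta'\in(0,1)$, with probability at least $1-\delta'$, for all $t\ge H$,

$$
\Big\|V_t^{-1/2}\sum_{i=H}^t\phi_if_i\Big\|^2\le\sigma^2\big(\log\det(V_t/\lambda)+2\log(1/\delta')\big).
$$
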